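# Asymptotic Normality in Strategic Network Formation: A Proof by Node Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a self-contained proof of a corrected form of the central limit theorem of Menzel (2021) for moments of sparse pairwise stable networks. A correction is needed because the printed statement fails for some subnetwork events that contain cycles. We place no bound on the strength of strategic interaction and allow several aggregate equilibria. Existence of equilibrium, payoff-independent selection and regularity of the aggregate fixed point together force local shocks to die out. Deleting finitely many nodes then yields the Gaussian limit, with a variance and bias of the form given by Menzel.

**JEL Classification:** C12, C31, D85

**Keywords:** Pairwise Stability, Subgraph Counts, Multiple Equilibria, Cavity Method

## 1. Introduction

This paper concerns the distribution of subgraph counts in a single large network whose links are formed strategically. When the value of a link depends on the network positions of the two agents, one agent's tastes can affect distant links, and many networks may be stable. Menzel (2021, Theorem 5.2) states that such counts are nevertheless asymptotically normal given the selected aggregate equilibrium. The variance has the form $M'VM$, where $M$ accounts for equilibrium feedback.

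### Contribution

That theorem cannot be proved as printed: Proposition 2.1 gives a counterexample. We prove it with the following changes.

1. The sparsest graphs in the subnetwork event must be forests. When these graphs are connected, or have at most three nodes, this is equivalent to Menzel's rate condition.
2. The bias is subtracted before standardizing, as a rescaling of the instrument shows it must be. It may depend on $n$.
3. Two high-level hypotheses, a single-valued local response and payoff-independent selection, are given a precise form in Assumptions 3.1 and 4.1(i). These are our readings, and we do not claim that they follow from the printed wording. We also use one vector of state variables in place of Menzel's reference distribution and inclusive values.

As in Menzel's formal results, interaction effects are node-specific. No result of his paper is used.

The proof has three steps. A trace inequality shows that the propagation of a shock is subcritical in the limiting model. A count of binary trees transfers this to the finite network. Deleting one subnetwork then gives the differential equation of the Gaussian characteristic function. This replaces the invariance lemma, the coupling to an exchangeable array, the Aldous–Hoover representation, the Hoeffding decomposition and the martingale limit theorem of the original argument.

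### Literature

The model, potential values, the sampling representation and the linearization that produces $M$ are due to Menzel (2021). Leung and Moon (2026) prove a central limit theorem for a spatial model under a restriction on the strength of interactions. Sturm and Wemheuer (2024) and Anastos, Erde, Kang and Pfenninger (2025) obtain normal limits on sparse graphs from local approximations to the effect of resampling.

The closest precedent for our second step is Cooley, Lee and Ravelomanana (2021), who show that late changes in Warning Propagation form a subcritical process. They assume stability and obtain a first-order approximation, whereas we need precision $o(\sqrt n)$. Our matrix $K$ is the "bug proliferation" matrix of statistical physics (see Zdeborová, 2008). The two-copy argument that bounds its spectral radius by one belongs to the theory of endogeny: see Aldous and Bandyopadhyay (2005), Warren (2005), and Johnson, Podder and Skerman (2018).

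We count witness trees in the spirit of Moser and Tardos (2010) and use the halving argument of Aizenman and Lebowitz (1988). The last step is Stein's method in the form of Tikhomirov (1980), with subgraphs deleted as in Barbour, Karoński and Ruciński (1989).

Section 2 presents the model. Sections 3 and 4 introduce the local and aggregate variables and state the intermediate results. Section 5 states the theorem, and Section 6 concludes. All proofs are in the appendices.

## 2. Setup

There are $n$ nodes with attributes $x_i$, and $\mathbf L$ is the adjacency matrix of an undirected network.

### 2.1. Network Moments

Let $A$ be a nonempty set of graphs on $D$ labelled nodes, and let $h(\cdot\,;\theta)$ take values in $\mathbb R^q$. We fix $\theta$ and suppress it. The moment of interest is

$$\hat m_n=\frac{(n-D)!}{n!\,p_n}\sum_{\mathbf i}\mathbf 1\{\mathbf L^*_{|\mathbf i}\in A\}\,h(x_{\mathbf i}),$$

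where $\mathbf L^*$ is the observed network and $\mathbf i$ ranges over $D$-tuples of distinct nodes.

Let $e_A$ be the least number of edges of a graph in $A$. We take $p_n=n^{-e_A}$, which is the order of the probability of the event. Any other normalization rescales the moment, its centering and its standard deviation by the same factor.

### 2.2. Structural Model

Node $i$ accepts a link to $j$ if

$$U^*(x_i,x_j;S_i,S_j)+\sigma\varepsilon_{ij}\ \ge\ MC_i:=\max_{k\le J}\sigma\varepsilon_{i0,k},$$

where $S_i$ is a statistic of a neighborhood of $i$ of fixed radius. Let $F$ be the c.d.f. of the shocks and put $\vartheta(z)=F^{-1}(\exp(-e^{-z}))$.

**Assumption 2.1 (Payoffs).**

(i) Attributes and statistics take finitely many values. Attributes are i.i.d., and each value has positive probability.

(ii) Shocks are i.i.d. and independent of attributes. $F$ has a density and an upper tail of extreme-value type I, and $\vartheta''(z)=o(e^{-z/2})$ as $z\to\infty$.

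(iii) $J$ is the integer nearest to $\sqrt n$, and $1/\sigma$ is the value of $(1-F)/F'$ at $F^{-1}(1-n^{-1/2})$.

### 2.3. Solution Concept

**Assumption 2.2 (Solution Concept).** $\mathbf L^*$ is pairwise stable: a link is present exactly when both nodes accept it. Agents observe a public signal generating a sigma-field $\mathcal F$ that is independent of attributes and shocks.

From now on all probabilities are conditional on $\mathcal F$. Statements hold for almost every signal, and constants may depend on the signal.

### 2.4. Additional Restrictions

Menzel requires that $A$ force a link at the first node and that $\binom nDp_n\to\infty$. These conditions do not suffice.

**Proposition 2.1.** *Let $D=4$ and $h=1$, and let $A$ consist of a triangle on the first three nodes together with an isolated fourth node. Under Assumptions 2.1 and 2.2, the event has probability of order $n^{-3}$, so both requirements hold. However, $\liminf_n\mathbb P(\hat m_n=0)>0$. Hence no centering and scaling of $\hat m_n$ has a standard normal limit.*

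This applies even when $U^*=0$, where the stable network is unique. We therefore assume the following.

**Assumption 2.3 (Events).** Every graph in $A$ with $e_A$ edges is a forest.

## 3. Potential Values and Random Network Neighborhoods

### 3.1. The Pre-Network

Let $u_1<\dots<u_p$ be the values of $U^*$. The *mark* $\xi_{ij}$ is the least $u_k$ with $u_k+\sigma\varepsilon_{ij}\ge MC_i$, or $\infty$ if there is none. The *pre-network* $\mathbf G$ joins $i$ and $j$ when $\xi_{ij}$ and $\xi_{ji}$ are both finite. It contains every pairwise stable network, and it may have a giant component.

The variables $W_i=-J\log F(MC_i/\sigma)$ are i.i.d. standard exponential. For finite marks define

$$w_i^\xi=\sqrt n\,\mathbb P(\xi_{ij}=\xi\mid W_i),\qquad w_i=\sum_\xi w_i^\xi .$$

Given the $W_i$, all marks are independent, and $ij$ is an edge of $\mathbf G$ with probability $w_iw_j/n$.

**Lemma 3.1 (Weights).** *For large $n$ we have $w_i\le CW_i$. Moreover,*

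$$w_i^{u_k}=(e^{u_k}-e^{u_{k-1}})W_i+o(n^{-1/4})$$

*in $L^a$ for every $a<\infty$, where $e^{u_0}:=0$.*

We call the leading terms the *limiting weights*.

### 3.2. Potential Values and Pairwise Stability

If $\mathbf G$ is a tree, an edge $ij$ separates it into two sides. In Menzel's framework the two sides interact through a "relevant overlap" with finitely many values. The potential value $\mu_{ij}$ is the table of responses of $i$'s side to each value of that overlap. A single-valued response means that this table is determined by the tables of $i$'s other neighbors.

We say that $i$ *sends* $\mu_{ij}$ to $j$. The *inputs* of $i$ are the multiset $N_i$ of pairs $(\xi_{ik},\mu_{ki})$ over its neighbors $k$, and $N_i^{-j}$ omits $k=j$. The recursion is

$$\mu_{ij}=f(x_i,\xi_{ij},N_i^{-j}).\tag{3.1}$$

It need not hold near short cycles. Fix $r\ge1$, and call $i$ *cyclic* if a non-backtracking walk of length at most $2r+1$ leads from $i$ back to $i$.

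**Assumption 3.1 (Single-Valued Response).** There are a finite set $\mathcal A$ and maps $f,g$, which may depend on the signal but not on $n$, such that:

(i) $\mathcal A$ is the set of values produced by (3.1) on finite marked trees.

(ii) Almost surely there are $\mu^*_{ij}\in\mathcal A$ that satisfy (3.1) whenever $i$ is not cyclic, and $L^*_{ij}=g(\mu^*_{ij},\mu^*_{ji})$ on every edge of $\mathbf G$ between non-cyclic nodes.

The *tâtonnement* $\mu^0,\mu^1,\dots$ starts from independent draws $\mu^0_{ij}\sim\nu(\cdot\mid x_i,\xi_{ij})$ and applies (3.1) to all directed edges in each round. The starting rule $\nu$ is determined by the signal.

### 3.3. Sampling Representation

For $a\in\mathcal A$ put

$$\psi_a(i)=\sum_\xi w_i^\xi\,\mathbf 1\{f(x_i,\xi,N_i)=a\}.$$

Thus $\psi_a(i)/\sqrt n$ is the probability that $i$ is available to a newcomer and would send it $a$.

Delete a set $P$ of nodes and run the tâtonnement on $\mathbf G-P$. Let $\hat\eta^t(P)=n^{-1}\sum_{u\notin P}\psi(u)$, evaluated at the inputs $N_u$ of round $t-1$. The round-$t$ *cavity inputs* of $v\in P$ are the pairs $(\xi_{vu},f(x_u,\xi_{uv},N_u))$ over its neighbors $u\notin P$.

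Condition on $\mathbf G-P$, including the data of its nodes, and on $(x_v,W_v)_{v\in P}$. Each $u$ then supplies $(\xi,a)$ to $v$ with probability $w_v^\xi\psi_a(u)/n$, independently over pairs $(u,v)$. Le Cam's inequality bounds the total variation error of a Poisson approximation by the sum of the squared success probabilities. Hence:

> **(S)** Cavity inputs are independent across $v\in P$. Those of $v$ are within total variation distance $w_v^2n^{-2}\sum_{u\notin P}w_u^2$ of independent Poisson counts with means $w_v^\xi\hat\eta^t_a(P)$.

Let $\tau$ be a tree on $k\le D$ labelled nodes with prescribed attributes. For a copy of this tree in $\mathbf G$, compute the values on its edges by (3.1) from the inputs arriving along all other edges. Let $\varphi_\tau$ indicate that the attributes match and that $g$ makes every edge a link. Put

$$Y_\tau=n^{-1}\sum_{\text{copies}}\varphi_\tau.$$

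The averages $n^{-1}\sum_i\psi_a(i)$ have the same form, with $k=1$ and $\varphi=\psi_a$. We stack all these statistics in a vector $Y$.

For $\eta\in\mathbb R_+^{\mathcal A}$, give $k$ independent nodes Poisson inputs with means $w_i^\xi\eta_a$, and draw their marks on $\tau$ with probabilities $w_i^\xi/w_i$. Define

$$\Phi_\tau=\varphi_\tau\prod_{ij\in\tau}w_iw_j,\qquad y_{n,\tau}(\eta)=\mathbb E_\eta[\Phi_\tau].$$

Define $y_0$ in the same way with the limiting weights.

**Lemma 3.2 (Smoothness).** *The maps $y_n$ and their first two derivatives are uniformly bounded. Both $y_n-y_0$ and $\nabla y_n-\nabla y_0$ are $o(n^{-1/4})$, uniformly on bounded sets.*

## 4. Aggregate State Variables

### 4.1. Fixed-Point Mapping

The aggregate state is $\hat\eta_n=n^{-1}\sum_i\psi(i)$, evaluated at $\mu^*$. The fixed-point mapping $\Psi_n(\eta)=\mathbb E_\eta[\psi]$ is a block of $y_n$. The moment under the sampling representation is $m_n(\eta)=\Pi(y_n(\eta))$, where

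$$\Pi(y)=\sum_{H}\ \sum_{\mathbf x}h(\mathbf x)\prod_{\tau\text{ component of }(H,\mathbf x)}y_\tau.$$

Here $H$ ranges over the members of $A$ with $e_A$ edges, and $\mathbf x$ over their attribute vectors. The limits of $\Psi_n$ and $m_n$ are $\Psi_0$ and $m_0$.

Let $\eta^0_a=\mathbb E\sum_\xi w^\xi\nu(a\mid x,\xi)$, with limiting weights, and let $\eta^{t+1}=\Psi_0(\eta^t)$.

**Assumption 4.1 (Selection and Regularity).**

(i) The observed equilibrium is the one approached by the tâtonnement:

$$\lim_{t\to\infty}\limsup_{n\to\infty}\,n^{-1}\,\mathbb E\,\#\{ij:\mu^*_{ij}\ne\mu^t_{ij}\}=0.$$

(ii) $\mathbf I-\nabla\Psi_0(\eta_0)$ is nonsingular, where $\eta_0=\lim_t\eta^t$.

Tâtonnement from a random initial condition is Menzel's own example of payoff-independent selection, and here it is applied to potential values. Part (i) is a first-order condition with no rate, so it leaves $o(n)$ values unrestricted. We show below that it implies that $\eta_0$ exists.

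### 4.2. Propagation of Shocks

For $a\ne a'$ and $b\ne b'$ define, with limiting weights,

$$K_{(a,a'),(b,b')}=\mathbb E_{\eta_0}\sum_{\xi,\xi'}w^\xi w^{\xi'}\,\mathbf 1\{f(x,\xi,N+(\xi',a))=b,\ f(x,\xi,N+(\xi',a'))=b'\}.$$

This is the rate at which a change from $a$ to $a'$ causes changes from $b$ to $b'$ one step further on. We write $\rho(\cdot)$ for the spectral radius. The next three lemmas hold under Assumptions 2.1, 2.2, 3.1 and 4.1.

**Lemma 4.1 (Subcriticality).** *The limit $\eta_0$ exists, $\Psi_0(\eta_0)=\eta_0$, and $\rho(K)<1$.*

Let $Q=\{1,\dots,k\}$ with $k\le D$. A process is *steered at $Q$* if it follows the tâtonnement at all nodes outside $Q$, while the nodes of $Q$ either send arbitrary values or never send anything. Let $I$ consist of $Q$ and all nodes that, in some round, have different inputs in two such processes.

**Lemma 4.2 (Independence).** *There are $\lambda>0$ and an event $\mathcal E$ of probability $O(n^{-1}\log^4n)$ such that:*

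*(a) Outside $\mathcal E$, the set $Q$ contains no edge, and in each round all steered processes send the same values to $Q$.*

*(b) $\mathbb E[\mathbf 1_{\mathcal E^c}\#\{v\in I:\operatorname{dist}(v,Q)=R\}]\le Ce^{-\lambda R}$ for every $R$.*

*(c) Consider the tâtonnement on $\mathbf G$, on $\mathbf G$ with $Q$ sending nothing, or on $\mathbf G$ with a fixed tree added on $Q$. For fixed $R$, the probability that a value within distance $R$ of $Q$ changes after round $t$ tends to zero as $n\to\infty$ and then $t\to\infty$.*

**Lemma 4.3 (Selection).** *For $T\in\{2n-1,2n\}$, only $O_P(\log^4n)$ nodes have different inputs under $\mu^*$ and $\mu^T$.*

## 5. Asymptotic Results

Define

$$M=\big[\mathbf I,\ \nabla m_0(\eta_0)(\mathbf I-\nabla\Psi_0(\eta_0))^{-1}\big]',\qquad B_n=\sqrt n\begin{pmatrix}m_n(\eta_0)-m_0(\eta_0)\\ \Psi_n(\eta_0)-\Psi_0(\eta_0)\end{pmatrix}.$$

**Theorem 5.1.** *Under Assumptions 2.1–2.3, 3.1 and 4.1, there is an $\mathcal F$-measurable matrix $V$ such that, conditionally on $\mathcal F$,*

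$$\sqrt n\begin{pmatrix}\hat m_n-m_n(\hat\eta_n)\\ \hat\eta_n-\Psi_n(\hat\eta_n)\end{pmatrix}\xrightarrow{d}N(0,V)\tag{5.1}$$

*and*

$$\sqrt n\,(\hat m_n-m_0(\eta_0))-M'B_n\xrightarrow{d}N(0,M'VM).\tag{5.2}$$

*If $M'VM$ is nonsingular, the left side of (5.2) multiplied by $(M'VM)^{-1/2}$ converges to $N(0,\mathbf I_q)$, mixing in $\mathcal F$.*

When $B_n$ converges, it can be replaced by its limit.

The next result is not needed for the theorem. It verifies our two formalized hypotheses in a model with interactions of arbitrary strength.

**Proposition 5.1.** *Let $S_i$ be the degree of $i$ capped at $\bar d\ge1$, let $U^*$ be nondecreasing in $(S_i,S_j)$, and let $\mathbf L^*$ be the largest pairwise stable network. Under Assumption 2.1, Assumption 3.1 holds. For the tâtonnement started from the largest values, Assumption 4.1(ii) implies Assumption 4.1(i).*

## 6. Conclusion

With a single-valued response and selection by tâtonnement, regularity of the aggregate fixed point already rules out long chains of individual reactions. The sampling representation can then be obtained by deleting nodes, and normality follows from a first-order expansion. We make no claim about selection mechanisms outside Assumption 4.1(i), or about edge-specific effects that grow with $n$.

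## References

Aizenman, M., and J. Lebowitz (1988): "Metastability Effects in Bootstrap Percolation," *Journal of Physics A*, 21.

Aldous, D., and A. Bandyopadhyay (2005): "A Survey of Max-Type Recursive Distributional Equations," *Annals of Applied Probability*, 15.

Anastos, M., J. Erde, M. Kang, and V. Pfenninger (2025): "A Short Proof of a Central Limit Theorem for the Order of the Giant Component and $k$-Core," arXiv:2506.11651.

Barbour, A., M. Karoński, and A. Ruciński (1989): "A Central Limit Theorem for Decomposable Random Variables with Applications to Random Graphs," *Journal of Combinatorial Theory B*, 47.

Cooley, O., J. Lee, and J. Ravelomanana (2021): "Warning Propagation: Stability and Subcriticality," arXiv:2111.15577.

Johnson, T., M. Podder, and F. Skerman (2018): "Random Tree Recursions: Which Fixed Points Correspond to Tangible Sets of Trees?" arXiv:1808.03019.

Leung, M., and H. R. Moon (2026): "Normal Approximation in Large Network Models," arXiv:1904.11060, version of March 2026.

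Menzel, K. (2021): "Central Limit Theory for Models of Strategic Network Formation," arXiv:2111.01678.

Moser, R., and G. Tardos (2010): "A Constructive Proof of the General Lovász Local Lemma," *Journal of the ACM*, 57.

Sturm, A., and M. Wemheuer (2024): "A Central Limit Theorem for Functions on Weighted Sparse Inhomogeneous Random Graphs," arXiv:2404.12740.

Tikhomirov, A. (1980): "On the Convergence Rate in the Central Limit Theorem for Weakly Dependent Random Variables," *Theory of Probability and Its Applications*, 25.

Warren, J. (2005): "Dynamics and Endogeny for Recursive Processes on Trees," arXiv:math/0506038.

Zdeborová, L. (2008): "Statistical Physics of Hard Optimization Problems," arXiv:0806.4112.

## Appendix A. Proofs for Sections 2 and 3

### A.1. Proof of Lemma 3.1

Integrating $\vartheta''$ gives $\vartheta'(z)=c+o(e^{-z/2})$. For a type I tail, ratios of consecutive increments $\vartheta(z+1)-\vartheta(z)$ tend to one. The increments therefore cannot decay exponentially, so $c>0$. It follows that $1/\sigma=c+o(n^{-1/4})$.

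Write $\varepsilon_{ij}=\vartheta(Z)$ with $Z$ standard Gumbel, and $MC_i/\sigma=\vartheta(z_i)$ with $z_i=\log(J/W_i)$. Suppose $z_i$ exceeds a large constant. By the mean value theorem, $u+\sigma\varepsilon_{ij}\ge MC_i$ is equivalent to $Z\ge z_i-u-\epsilon$. The error $\epsilon$ is bounded, satisfies $|\epsilon|\le Cn^{-1/4}(1+W_i)$, and is $o(n^{-1/4})$ for fixed $W_i$. Hence

$$\sqrt n\,\mathbb P(\xi_{ij}\le u\mid W_i)=\sqrt n\,\{1-\exp(-e^{u+\epsilon}W_i/J)\}.$$

This is at most $CW_i$. Its difference from $e^uW_i$, multiplied by $n^{1/4}$, tends to zero and is bounded by $C(1+W_i)^2$. For smaller $z_i$ we have $W_i\ge\sqrt n/C$, and both bounds are immediate. Dominated convergence completes the proof. ∎

### A.2. Proof of Lemma 3.2

After averaging over marks, $\Phi_\tau$ is a polynomial in the weights whose coefficients are bounded functions of attributes and inputs. For Poisson inputs at one node, given its weights,

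$$\partial_{\eta_a}\mathbb E\,\phi(N)=\sum_\xi w^\xi\,\mathbb E[\phi(N+(\xi,a))-\phi(N)].$$

So all derivatives are expectations of polynomials of the same kind. The total variation distance between two Poisson vectors is at most the $\ell^1$ distance between their means. Both claims now follow from Lemma 3.1. ∎

### A.3. Proof of Proposition 2.1

The event requires a triangle in $\mathbf G$. It occurs if all six marks on that triangle equal $u_1$ and the fourth node has no edge to it. Its probability is therefore of order $n^{-3}$.

By Harris's inequality, decreasing events of independent edges are positively correlated. Thus

$$\mathbb P(\mathbf G\text{ has no triangle}\mid W)\ge\prod_{i<j<k}\Big(1-\frac{w_i^2w_j^2w_k^2}{n^3}\Big)\xrightarrow{p}\exp\big(-\tfrac43e^{6u_p}\big)>0.$$

If $\mathbf G$ has no triangle, then $\hat m_n=0$. ∎

### A.4. Standard Properties of the Pre-Network

Let $\beta_i(R)$ be the sum of $1+w_j$ over the ball of radius $R$ around $i$.

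**Lemma A.1.** *Fix $R$.*

*(a) $\beta_i(R)$ has bounded moments of all orders. The expected number of $R$-balls containing a cycle is $O(1)$.*

*(b) The $R$-balls around finitely many given nodes, with their variables $x,W,\xi,\mu^0$, converge in total variation to independent trees. In these trees each node has Poisson$(w\,\mathbb Ew)$ children, whose data are drawn from the law weighted by $w$.*

*(c) The average over $i$ of a statistic of the $R$-ball that is bounded by a power of $\beta_i(R)$ has variance $O(1/n)$.*

*(d) For $\gamma\in(0,1)$ there is $\kappa>0$ such that, with probability $1-O(1/n)$, every set of $m\le\kappa n$ nodes spans at most $(1+\gamma)m$ edges.*

*Proof.* A fixed graph with $v$ nodes and $l$ edges has $O(n^{v-l})$ expected copies, also when copies are weighted by a polynomial in their $w_j$. Expanding powers of $\beta_i$ into unions of paths gives (a). Part (b) follows by exploring the balls and applying Le Cam's inequality at each node.

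For (c), the Efron–Stein inequality bounds the variance by the sum of the mean squared effects of resampling each independent block. Take as block $i$ the attribute, shocks and starting draws of node $i$. Resampling it affects only its old and new $R$-balls, so (a) applies.

For (d), put $l=\lfloor(1+\gamma)m\rfloor+1$. A set with total weight $S$ spans at least $l$ edges with probability at most $(S^2/n)^l/l!$, and $\mathbb ES^{2l}\le(Cm)^{2l}$. The union bound over $m$-sets is at most

$$C^m(m/n)^{l-m}\le\frac{m}{\kappa n}(C\kappa^\gamma)^m.$$

For small $\kappa$ these bounds sum to $O(1/n)$. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Lemma 4.1

Consider the limiting tree behind one directed edge, and let $\bar w=\mathbb Ew$. The value $\mu^t$ on that edge has law $\eta^t/\bar w$. By Assumption 4.1(i) and Lemma A.1, the sequence $\mu^t$ is Cauchy in probability. Its limit $\mu^\infty$ satisfies (3.1), and

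$$\eta^t\to\eta_0=\Psi_0(\eta_0),\qquad\mathbb P(\mu^t\ne\mu^{t-1})\to0.\tag{B.1}$$

Every finite marked tree has positive probability, so all entries of $\eta_0$ are positive by Assumption 3.1(i).

*Selection gives $\rho(K)\le1$.* Take two trees that agree to depth $t$ and are conditionally independent below it. Let $\zeta_t/\bar w$ be the joint law of their values $\mu^\infty$, with $\zeta_{-1}$ corresponding to independent trees. Both values equal the common $\mu^t$ with probability tending to one. So the off-diagonal part $\zeta_t^\circ$ tends to zero.

Restricting to the event that exactly one child sends unequal values gives $\zeta_{t+1}^\circ\ge\zeta^\circ_tK_t$. Here $K_t$ is defined like $K$, with the diagonal of $\zeta_t$ in place of $\eta_0$ and an extra factor $\exp(-w\|\zeta_t^\circ\|_1)$. That diagonal is positive, since the two values are conditionally i.i.d. Hence $K_t$ has the same zero entries as $K$, and $K_t\to K$.

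Suppose $\rho(K)>1$, and let $v\ge0$ be a Perron eigenvector. Then $\zeta_t^\circ v>0$ for every $t$, and $\zeta_{t+1}^\circ v\ge(\rho(K)-o(1))\,\zeta_t^\circ v$. This contradicts $\zeta_t^\circ\to0$.

*Existence compares $K$ with $\dot\Psi:=\nabla\Psi_0(\eta_0)$.* Put $c=\mathbb Ew^2$. Draw the map $a\mapsto f(x,\xi,N+(\xi',a))$ at random with weights $w^\xi w^{\xi'}/c$. Let $\phi_l$ be the composition of $l$ independent such maps, and let $X_l$ be its number of fixed points.

The total mass of $\Psi_0$ is constant, so $\dot\Psi$ maps into the vectors with sum zero. By the derivative formula in A.2, the unit vectors $\mathbf e_a$ satisfy

$$\dot\Psi^l(\mathbf e_a-\mathbf e_{a'})=c^l\,\mathbb E[\mathbf e_{\phi_l(a)}-\mathbf e_{\phi_l(a')}].$$

The entries of $K^l$ are $c^l\,\mathbb P(\phi_l(a)=b,\ \phi_l(a')=b')$. Therefore $\rho(\dot\Psi)\le\rho(K)$, and

$$\operatorname{tr}\dot\Psi^l=c^l\,\mathbb E[X_l-1],\qquad\operatorname{tr}K^l=c^l\,\mathbb E[X_l(X_l-1)].$$

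Let $l>2r+1$. By Assumption 3.1(i), each realization of $\phi_l$ describes a ring of $l$ nodes with finite trees attached. This graph has no cyclic nodes, and for large $n$ it is a component of $\mathbf G$ with positive probability. Assumption 3.1(ii) then supplies a fixed point, so $X_l\ge1$. Consequently

$$0\le\operatorname{tr}K^l\le|\mathcal A|\operatorname{tr}\dot\Psi^l\qquad(l>2r+1).\tag{B.2}$$

*Regularity excludes $\rho(K)=1$.* An eigenvalue $\chi$ of modulus at most one contributes $z\chi/(1-z\chi)$ to the series $\sum_{l\ge1}z^l\operatorname{tr}(\cdot)^l$. As $z\uparrow1$, the series for $\dot\Psi$ stays bounded because $1$ is not an eigenvalue. By (B.2), so does the series for $K$. Hence $1$ is not an eigenvalue of $K$, and the Perron–Frobenius theorem gives $\rho(K)<1$. ∎

### B.2. Witness Trees

This subsection and the next use Assumption 4.1 only through (B.1) and $\rho(K)<1$. A round $s\ge2r$ and small constants $\gamma,\kappa>0$ will be chosen below.

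Consider a rooted subtree of $\mathbf G$ with node set $P$. Suppose each node has at most two children and each edge has a label in $\mathcal A^2$. A node $v$ other than the root is *regular* in any of three cases:

- It has two children.
- It is a leaf, and one of its cavity inputs changes between rounds $s-1$ and $s$.
- It has one child, the labels $(a,a')$ below it and $(b,b')$ above it have distinct entries, and $f$ at $v$ maps $a$ to $b$ and $a'$ to $b'$ when the other inputs are its round-$s$ cavity inputs.

The tree is a *witness* if it has $m\le\kappa n$ nodes, of which at most $2D+2s+5+\gamma m$ are irregular. A *chord* is a non-tree edge of $\mathbf G$ between two of its nodes.

**Lemma B.1.** *The constants can be chosen so that the following holds for some $\lambda>0$ and some permutation-invariant event $\Gamma$ of probability $1-O(1/n)$. The expected number of $m$-node witnesses on $\Gamma$ is at most $Cne^{-\lambda m}$. For witnesses with a chord, it is at most $Cm^2e^{-\lambda m}\log^4n$.*

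*Proof.* Choose a matrix $\bar K$ whose entries are strictly larger than those of $K$, with $\rho(\bar K)<\varrho<1$. The entries of $\bar K^l$ sum to at most $C_1\varrho^l$, where we take $C_1\ge|\mathcal A|^2$. Put

$$z=\varrho^{-1/2},\quad C_0=\sup_n\mathbb E(1+w)^3,\quad C_2=\frac{zC_0C_1}{1-\varrho z},\quad\alpha=(4C_2)^{-2}.$$

Choose $\gamma\in(0,1)$ with $\alpha^{-\gamma}\le z^{1/2}$.

Let $d(P)$ be $n^{-1}$ times the total weight $w_u^\xi$ of the pairs $(u,\xi)$, $u\notin P$, for which the value that $u$ would send to $P$ changes between rounds $s-1$ and $s$. For a small $\epsilon>0$, let $\Gamma$ be the event that:

1. $\max_iw_i\le\log^2n$ and $\sum_i\beta_i(s)^2\le Cn$;
2. $\|\hat\eta^s(P)-\eta_0\|+d(P)\le\epsilon$ whenever $|P|\le\kappa n$;
3. every set of $m\le(s+2)\kappa n$ nodes spans at most $(1+\frac{\gamma}{2s+4})m$ edges.

Take $s$ large. By (B.1) and Lemma A.1, condition 2 holds for $P=\emptyset$, with $\epsilon/2$, with probability $1-O(1/n)$. Under condition 1, deleting $P$ changes its left side by at most $Cn^{-1}\sum_{v\in P}\beta_v(s)\le C\sqrt\kappa$. So $\mathbb P(\Gamma^c)=O(1/n)$ for small $\kappa$.

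Now fix a labelled shape, its set of regular nodes, and a placement $P$. Condition on $\mathbf G-P$. Of $\Gamma$, retain only condition 2 for this $P$ and the bound on $\sum_{u\notin P}w_u^2$. Both are determined by $\mathbf G-P$.

A tree edge with given marks has probability $w_u^\xi w_v^{\xi'}/n$. By (S), the probability of the placement is therefore at most $n^{1-m}$ times a product with one factor per node. For small $\epsilon$ and large $n$, this factor is at most:

- $\mathbb E[w^2]\,d(P)\le\alpha$ for a regular leaf;
- the corresponding entry of $\bar K$ for a regular node with one child;
- $C_0$ for any other node.

Multiply the factor of every node by $z$, and that of every irregular node by a further $\alpha$. Let $Z_j$ be the total weight of labelled shapes of height at most $j$ hanging from an edge, with $Z_0=0$. Such a shape begins with a chain of regular one-child nodes. The chain ends in a regular leaf, a node with two children, or an irregular node. Summing over the chain gives

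$$Z_{j+1}\le C_2\{\alpha+Z_j^2+\alpha(1+Z_j)\}.$$

By induction, $Z_j\le4C_2\alpha=\sqrt\alpha$ for all $j$.

There are at most $n^m$ placements. Adding the root and removing the extra multipliers, the expected number of witnesses is at most $Cnz^{-m}\alpha^{-\gamma m}\le Cnz^{-m/2}$.

Finally, given the weights, chords are independent of everything used above. When the weights on $P$ are at most $\log^2n$, a chord is present with probability at most $m^2\log^4n/n$. ∎

We next compare cavity inputs with actual inputs. Call a node of a subtree *exposed* if a non-backtracking walk of length at most $s+1$ leaves it along a non-tree edge and reaches $P\cup Q$. A node that is not exposed has no chord. Up to round $s$, its inputs from outside $P$ equal its cavity inputs in every process steered at $Q$. Moreover:

> **(E)** On $\Gamma$, a subtree with $m\le\kappa n$ nodes has at most $D+2+\gamma m$ exposed nodes.

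To see this, suppose $N$ nodes are exposed, and add one such walk for each. This adds $m'\le(s+1)m$ nodes. All of them have degree at least two, apart from at most $D$ nodes of $Q$. The degree sum is thus at least $2(m-1)+N+2m'-D$. By condition 3 it is at most $2(m+m')+\gamma m$, which proves (E).

Let $\Gamma'$ be the event that $\Gamma$ holds and no witness has more than $\log^2n$ nodes. By Lemma B.1 it has probability $1-O(1/n)$.

A *discrepancy path* is a self-avoiding path $v_0,\dots,v_l$, with interior nodes outside $Q$, such that

$$\mu^{t+i}_{v_iv_{i+1}}\ne\tilde\mu^{t'+i}_{v_iv_{i+1}}\qquad(0\le i<l)$$

for some steered processes $\mu,\tilde\mu$ and some $t,t'\ge0$.

**Lemma B.2.** *On $\Gamma'$, for large $n$, every discrepancy path is contained in a witness.*

*Proof.* We first build an *explanation*: a finite rooted tree in which nodes of $\mathbf G$ may occur repeatedly. Each edge is labelled by the pair of unequal values that it explains.

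A *late change* in a steered process is an inequality $\mu^t_{uv}\ne\mu^s_{uv}$ with $t>s$. We explain it as follows. If $u\in Q$, or if $N_u^{-v}$ changes between rounds $s-1$ and $s$, make $u$ a leaf. Otherwise $\mu^s_{uv}=\mu^{s+1}_{uv}$, so some input of $u$, other than that from $v$, has a late change in round $t-1$. If there is exactly one, make it the only child. If there are more, take two as children. The recursion ends because $t$ decreases.

To explain the path, root it at $v_l$. We impose no condition on $v_0,\dots,v_s$ or on the root, and label the first edge arbitrarily. At any other $v_i$, check whether an off-path input has a late change in the round being read, in either process. If so, attach the explanation of one such change as a second child. If not, the off-path inputs have their round-$s$ values in both processes.

Call a rooted subtree of an explanation *simple* if no node of $\mathbf G$ occurs in it twice. In a maximal simple subtree, a node that has lost a child has a chord, and so is exposed. By construction, every unexposed node is regular, except possibly the root, $v_0,\dots,v_s$ and the nodes of $Q$. By (E), a maximal simple subtree with at most $\kappa n$ nodes is a witness.

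Define the *size* of a node of the explanation as the largest number of nodes in a simple subtree rooted there. It is at most one plus the sum of the sizes of its children. If some size exceeded $\log^2n$, a lowest such node would have size at most $2\log^2n+1$. It would give a witness that $\Gamma'$ excludes.

So all simple subtrees have at most $\log^2n$ nodes, and any maximal one containing the path is a witness. The same reasoning applies to the explanation of a single late change. ∎

### B.3. Proof of Lemma 4.2

Let $\mathcal E$ be the event that $\Gamma'$ fails, or $Q$ contains an edge, or a witness meeting $Q$ has a chord or contains two nodes of $Q$. By symmetry, an $m$-node witness contains one given node with probability $m/n$, and two given nodes with probability at most $m^2/n^2$. Lemma B.1 therefore gives $\mathbb P(\mathcal E)=O(n^{-1}\log^4n)$.

Suppose two steered processes send different values to $v$. Tracing the difference backwards through (3.1) gives a non-backtracking walk from $Q$ to $v$ with interior outside $Q$. If the walk repeated a node, its longest self-avoiding initial segment would lie in a witness by Lemma B.2, and the next edge would be a chord.

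Outside $\mathcal E$, the walk is therefore a discrepancy path and lies in a witness. In particular $v\notin Q$, which proves (a). The expectation in (b) is at most $C\sum_{m>R}m^2e^{-\lambda m}$, which proves (b) with a smaller $\lambda$.

For (c), trace a change between consecutive rounds backwards for $t$ steps. With probability $1-o(1)$, the neighborhood of $Q$ of radius $R+t+1$ is a forest, so this walk is self-avoiding. It has a stretch of at least $m_t=(t-D)/(D+1)$ nodes that avoids $Q$ and comes within distance $R+1$ of $Q$. On $\Gamma'$, this stretch lies in a witness.

By symmetry and the Cauchy–Schwarz inequality, the probability that such a witness exists on $\Gamma$ is at most

$$C\Big(\sum_{m\ge m_t}me^{-\lambda m}\Big)^{1/2}\big(\mathbb E\beta_1(R+1)^2\big)^{1/2}.$$

This tends to zero as $t\to\infty$. ∎

### B.4. Proof of Lemma 4.3

Take $Q=\emptyset$ and work on $\Gamma'$. Let $\mathcal D$ be the set of endpoints of edges on which $\mu^*\ne\mu^t$ for some $t\ge n-1$. By Assumption 4.1(i) and Lemma 4.2(c), $|\mathcal D|=o_P(n)$.

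There are $O_P(1)$ cyclic nodes, and by Lemma B.1 there are $O_P(\log^4n)$ nodes in witnesses with a chord. It suffices to show that, with probability tending to one, every non-cyclic $v$ with some $\mu^*_{uv}\ne\mu^T_{uv}$ lies in such a witness.

Root an explanation at $v$, with child $u$. Explain an inequality between $\mu^*$ and $\mu^t$ as follows, down to depth $n$.

- If the sender is cyclic, make it a leaf.
- Otherwise take as first child an input on which $\mu^*\ne\mu^{t-1}$.
- As second child take another such input if there is one. Failing that, take an input with a late change in round $t-1$, distinct from the first child, if there is one.

At a node with only a first child, all other inputs satisfy $\mu^*=\mu^{t-1}=\mu^s$. Such a node is therefore regular unless it is exposed. A leaf created by the first rule is always exposed. Its parent is not cyclic, so its short closed walk cannot both begin and end with the edge to the parent.

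Let $b_u$ be the number of nodes of the largest witness containing $u$. Lemma B.1 gives $\sum_ub_u^2=O_P(n)$. A simple subtree consists of nodes of $\mathcal D$ and at most $|\mathcal D|$ pieces that explain late changes. These pieces have distinct roots $u$ and at most $b_u$ nodes each. Uniformly in $v$, the subtree thus has at most

$$|\mathcal D|+\Big(|\mathcal D|\sum_ub_u^2\Big)^{1/2}=o_P(n)$$

nodes. By (E), a maximal simple subtree is a witness.

Follow first children from its root to the last one retained. If that node has lost its first child, there is a chord. Otherwise it is a cyclic leaf. In that case append its closed walk, starting along a non-tree edge and stopping just before the first node already present. This adds at most $2r$ nodes and produces a chord. By (E), applied to the enlarged tree, the result is still a witness. ∎

## Appendix C. Proofs for Section 5

### C.1. Proof of Theorem 5.1

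Evaluate $Y$ at the inputs of round $T=2n$, and let $\hat\eta=\hat\eta^T(\emptyset)$. Lemma 4.2(c), Lemma A.1 and (B.1) give $\hat\eta\to\eta_0$ in probability. For a fixed vector $b$, put

$$Z=\sqrt n\,b'(Y-y_n(\hat\eta)),\qquad\chi_n(\omega)=\mathbb Ee^{\mathrm i\omega Z}.$$

All remainders below are uniform for bounded $\omega$.

**Step 1: Deleting and planting a tree.** Fix a coordinate $\tau$ with node set $Q=\{1,\dots,k\}$. A superscript $-$ refers to $\mathbf G-Q$, still normalized by $n$. A superscript $+$ refers to $\mathbf G$ with $\tau$ planted on $Q$, with marks drawn as in Section 3.3. Both define processes steered at $Q$.

Let $\Phi^+$ be $\Phi_\tau$ evaluated on the planted copy. Let $\Phi^-$ be the same quantity computed from the round-$T$ cavity inputs. Symmetry over copies of $\tau$ and (S), respectively, give

$$\mathbb E[Y_\tau e^{\mathrm i\omega Z}]=\mathbb E[\Phi^+e^{\mathrm i\omega Z^+}]+O(n^{-1}),\qquad\mathbb E[\Phi^-e^{\mathrm i\omega Z^-}]=\mathbb E[y_{n,\tau}(\hat\eta^-)e^{\mathrm i\omega Z^-}]+O(n^{-1}).\tag{C.1}$$

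Outside $\mathcal E$ we have $\Phi^+=\Phi^-$, by Lemma 4.2(a). Since $\Phi^\pm$ have bounded moments and $y_n$ is bounded, Hölder's inequality shows that $\mathcal E$ contributes $o(n^{-1/2})$ to each expectation involving them.

**Step 2: Uniform integrability.** Put $\Delta=\sqrt n(Z-Z^-)$ and $\Delta^+=\sqrt n(Z^+-Z^-)$. Write $\beta_v=\beta_v(D)$ and $\beta_Q=\sum_{v\in Q}\beta_v$. Only copies that meet $I$ are affected by deleting or planting, and $y_n$ is Lipschitz. Outside $\mathcal E$, the variables $\Delta$, $\Delta^+$, $\Phi^-\Delta^+$, $n(\hat\eta-\hat\eta^-)$ and $n(\hat\eta^+-\hat\eta^-)$ are therefore bounded by a constant times

$$U=\mathbf 1_{\mathcal E^c}\,\beta_Q^{2D}\sum_{v\in I}\beta_v^D.$$

For each integer $a\ge1$,

$$\mathbb E\sum_{\operatorname{dist}(v,Q)=R}(\beta_Q^{2D}\beta_v^D)^a\le C_aC^R,$$

where $C$ does not depend on $a$. Indeed, expanding the powers counts paths of length $R$ from $Q$ with $O_a(1)$ further edges. There are at most $C_a2^R$ such shapes, and each has weighted expected count at most $C_a(1+\mathbb Ew^2)^R$.

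By Hölder's inequality and Lemma 4.2(b), nodes at distance $R$ contribute at most $C_ae^{-\lambda R(1-1/a)}C^{R/a}$ to $\mathbb EU$. For large $a$ this decays geometrically. The contribution from any bounded range of distances has a bounded second moment. Hence $U$ is uniformly integrable.

**Step 3: The differential equation.** Subtract the second identity in (C.1) from the first. By Step 2, replacing $y_{n,\tau}(\hat\eta^-)$ by $y_{n,\tau}(\hat\eta)$ costs $o(n^{-1/2})$. Expanding both exponentials around $Z^-$, which Step 2 also justifies, gives

$$\sqrt n\,\mathbb E[(Y_\tau-y_{n,\tau}(\hat\eta))e^{\mathrm i\omega Z}]=\mathrm i\omega\,\mathbb E[\Xi_\tau e^{\mathrm i\omega Z^-}]+o(1),\tag{C.2}$$

where $\Xi_\tau=\mathbf 1_{\mathcal E^c}\{\Phi^-\Delta^+-y_{n,\tau}(\hat\eta)\Delta\}$.

We claim that $\mathbb E[\Xi_\tau\mid\mathbf G-Q]$ converges in $L^1$ to a constant $c_\tau$. By Lemma 3.2,

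$$\Delta=b'\{n(Y-Y^-)-\nabla y_0(\eta_0)\,n(\hat\eta-\hat\eta^-)\}+o_P(1),$$

and likewise for $\Delta^+$. Also $y_{n,\tau}(\hat\eta)\to y_{0,\tau}(\eta_0)$ in probability.

With probability arbitrarily close to one, Lemma 4.2(b) confines these differences to a fixed radius around $Q$, and Lemma 4.2(c) allows rounds $T-1$ and $T$ to be replaced there by a fixed round. By uniform integrability, $\Xi_\tau$ is approximated in $L^1$, to any accuracy as $n\to\infty$, by a bounded function $\phi$ of a fixed neighborhood of $Q$ and the planted data.

Now attach two conditionally independent copies of $Q$ to $\mathbf G-Q$. Their neighborhoods are asymptotically independent, as in Lemma A.1(b). The variance of $\mathbb E[\phi\mid\mathbf G-Q]$ is the covariance of the two copies of $\phi$, so it tends to zero. Its mean converges. Letting the approximation error tend to zero proves the claim.

The variable $Z^-$ is determined by $\mathbf G-Q$, and $Z-Z^-=o_P(1)$. Multiplying (C.2) by $\mathrm ib_\tau$ and summing over $\tau$ gives

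$$\chi_n'(\omega)=-\omega\,(b'c)\,\chi_n(\omega)+o(1),\qquad\chi_n(0)=1.$$

Thus $\chi_n(\omega)\to\exp(-\omega^2b'c/2)$. Since $c$ is linear in $b$ and $|\chi_n|\le1$, the expression $b'c$ is a nonnegative quadratic form in $b$. Hence $\sqrt n(Y-y_n(\hat\eta))$ has a centered Gaussian limit.

**Step 4: The observed moment.** Lemma A.1(a) gives $\max_v\beta_v^D=o_P(n^{1/4})$. By Lemma 4.3, replacing $\mu^T$ and $\mu^{T-1}$ by $\mu^*$ therefore changes $Y$ and $\hat\eta$ by $o_P(n^{-1/2})$. Apart from copies through the $O_P(1)$ cyclic nodes, the tree coordinates of $Y$ then count trees in $\mathbf L^*$.

Graphs with more than $e_A$ edges contribute $O_P(1/n)$ to $\hat m_n$. So we may keep only the sparsest members of $A$, and drop the requirement that their copies be induced. These members are forests. The normalized count of a forest is the product of the normalized counts of its components, up to $O_P(1/n)$ from overlapping copies. Hence

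$$\hat m_n=\Pi(Y)+o_P(n^{-1/2}).$$

Since $m_n=\Pi\circ y_n$, the delta method gives (5.1).

**Step 5: Linearization.** Write $(Z_m,Z_\Psi)$ for the two blocks of (5.1), and $(B_m,B_\Psi)$ for those of $B_n$. Consistency, Lemma 3.2 and Assumption 4.1(ii) first give $\hat\eta_n-\eta_0=o_P(n^{-1/4})$. Taylor expansion, with Lemma 3.2, then gives

$$(\mathbf I-\nabla\Psi_0(\eta_0))\sqrt n(\hat\eta_n-\eta_0)=Z_\Psi+B_\Psi+o_P(1),$$

$$\sqrt n(\hat m_n-m_0(\eta_0))=Z_m+B_m+\nabla m_0(\eta_0)\sqrt n(\hat\eta_n-\eta_0)+o_P(1).$$

Substituting the first equation into the second proves (5.2). The standardized limit is the same for almost every signal, so dominated convergence gives mixing in $\mathcal F$. ∎

### C.2. Proof of Proposition 5.1

Say that $ij$ *passes at* $(d,d')$ if both nodes accept it when $(S_i,S_j)=(d,d')$. Let $\mu_{ij}=(x_i,\xi_{ij},d_{ij})$, where

$$d_{ij}=\max\big\{d\le\bar d:\ d\le1+\#\{k\ne j:ik\text{ passes at }(d,d_{ki})\}\big\}.$$

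Let $g$ link $ij$ when it passes at $(d_{ij},d_{ji})$. Each value $d\ge1$ is produced by $d-1$ leaves with marks $u_1$ at both ends. The recursion is increasing, so the tâtonnement started from $\bar d$ decreases to its largest solution $\mu^*$.

Let $d_i$ be the largest $d\in\{0,\dots,\bar d\}$ such that at least $d$ edges $ik$ pass at $(d,d_{ki})$. Then $d_{ij}\ge d_i$, with equality if $ij$ is a link. Passing at $(d_{ij},d_{ji})$, at $(d_i,d_{ji})$ and at $(d_i,d_j)$ are therefore equivalent. It follows that $d_i$ is the capped degree of $i$ and that the network is pairwise stable.

Conversely, take any pairwise stable network, and set $d_{ij}=S_i$ on its links and $d_{ij}=1$ elsewhere. The recursion does not decrease this array, so the array lies below $\mu^*$. Thus $\mu^*$ generates the largest stable network, and Assumption 3.1 holds.

Monotonicity gives (B.1), and $\eta_0$ is positive as in B.1. The mass that $\Psi_0$ assigns to each pair $(x,\xi)$ is constant. Use upper tail sums in $d$ as coordinates for states with these masses. In these coordinates $\Psi_0$ is increasing, so its derivative is a nonnegative matrix.

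Suppose its spectral radius were at least one. By regularity it would have an eigenvalue greater than one, with eigenvector $v\ge0$. Then $\Psi_0(\eta_0+\epsilon v)\ge\eta_0+\epsilon v$ for small $\epsilon>0$. This follows from Taylor expansion in the coordinates where $v$ is positive, and from monotonicity in the others. Since $\eta^0$ is the largest state, $\eta^t\ge\eta_0+\epsilon v$ for all $t$, a contradiction.

Hence $\rho(\dot\Psi)<1$, and (B.2) gives $\rho(K)<1$. Lemma 4.2(c) now applies. Since $\mu^*=\lim_t\mu^t$, it yields Assumption 4.1(i). ∎
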